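# A square-root law for tightening variational upper bounds in sigmoid networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jaakkola–Jordan upper bound on a likelihood is the sum of a factorized function that dominates the joint distribution. We ask how much is gained by replacing this function with a tractable circuit of size $s$. We consider two-level sigmoid networks with $n$ unbiased causes, $m$ findings ($\log^4 n\le m\le n$) and Gaussian weights with variance of order $1/n$, where the bound errs by $\Theta(m)$ nats. For $n\ge m^2$, and $s$ between a fixed power of $n$ and $e^m$, the best gain is $\sqrt{m\log s}$ up to factors polylogarithmic in $n$. Whenever $m=o(n)$, circuits of size $e^{o(m)}$ remove a vanishing fraction of the error. For $n\ge m^3$, a mixture of $s$ factorized functions, or any model of rank $s$ along a single tree, gains at most $2\log s+O(1)$. No complexity assumptions are used.

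## 1 INTRODUCTION

The likelihood of the evidence in a belief network is a sum over all configurations of the unobserved variables. A natural way to bound it from above is to find a *majorant*, a function that dominates the summand everywhere and whose own sum is easy to compute. Jaakkola and Jordan (1996) obtained factorized majorants for two-level networks from convex duality. In their experiments with Gaussian weights of standard deviation $\sigma$, the relative error depended on $\sigma\sqrt n$ and did not shrink with the network size $n$. They suggested tightening the bound by partitioning the configurations and by combining it with exact inference.

Partitions into subcubes and exact elimination both produce sum-product networks (Poon & Domingos, 2011). So do bounds based on convex combinations of tractable models (Wainwright et al., 2005). We therefore study all majorants computed by such circuits, and we also admit components with negative parameters.

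Little is known about what this freedom is worth. For *lower* bounds, a mixture of $s$ factorized distributions improves on mean field by at most $\log s$ (Jaakkola & Jordan, 1998), and circuits give better bounds in experiments (Shih & Ermon, 2020). Kearns and Saul (1998) obtained accurate bounds for weights of order $1/n$, where the inputs to the findings barely fluctuate. Size lower bounds are known for circuits that represent or approximate specially constructed functions (Martens & Medabalimi, 2014; de Colnet & Mengel, 2020; Leland & Choi, 2025; Le, 2026), including bounds that exploit a fixed variable tree (Pipatsrisawat & Darwiche, 2010). We know of no earlier result that determines how the accuracy of a likelihood upper bound grows with circuit size.

We give such a result for Gaussian networks with $\sigma\sqrt n$ fixed, $n$ causes and $m\ge\log^4 n$ findings. The Jaakkola–Jordan bound errs by $\Theta(m)$ nats on these networks. We prove the following.

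1. For $n\ge m^2$, no circuit of size $s$ gains more than $O(\sqrt{m\log s}\,\log^4 m)$ nats. For any $m=o(n)$, no circuit of size $e^{o(m)}$ gains more than $o(m)$.
2. For $n\ge m^3$, a majorant of rank $s$ along a single tree gains at most $2\log s+O(1)$. This covers flat mixtures, junction trees and tree tensor networks.
3. For all $m\le n$ and $n^C\le s\le e^m$, where $C$ is a constant, some ordinary sum-product network of size $s$ gains $\Omega(\sqrt{m\log s}/\log n)$.

For example, when $n=m^3$, a circuit of polynomial size gains order $\sqrt{m/\log m}$ nats. A flat mixture needs $\exp(\Omega(\sqrt{m/\log m}))$ components to match it. The advantage comes from averaging over many different ways of splitting the variables.

Section 2 defines the model and the majorants. Section 3 proves the two limits, and Section 4 gives the construction. Section 5 discusses what remains open. Supporting estimates are proved in the appendices.

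## 2 SIGMOID NETWORKS AND THEIR MAJORANTS

The causes $S_1,\ldots,S_n$ are independent fair bits. Finding $i$ is on with probability $g(\sum_j\theta_{ij}S_j)$, where $g(t)=1/(1+e^{-t})$. The weights are independent $N(0,4\beta^2/n)$ variables, with $\beta>0$ fixed. We assume throughout that $\log^4n\le m\le n$.

Put $x_j=2S_j-1$. Let $A$ be $\theta/2$ with the rows of the negative findings negated, and let $b=A\mathbf 1$. The likelihood is

$$P=\sum_{x\in\{\pm1\}^n}p(x),\qquad p(x)=2^{-n}\prod_{i=1}^m g\big(b_i+(Ax)_i\big).\tag{1}$$

We write $a_j$ for column $j$ of $A$, $A_B$ for the columns in $B$, and $A_{I,B}$ for their restriction to the rows in $I$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ depend only on $\beta$ and may change between occurrences.

With probability tending to one, the following hold for all $2^m$ settings of the evidence (Appendix A).

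- **(R1)** $|b|^2\le Cm$, and $\|A_B\|^2\le C(m+t\log(en/t))/n$ whenever $|B|\le t$ and $1\le t\le n$. In particular $\|A\|\le C$ and $|a_j|^2\le Cm/n$.
- **(R2)** For every interval $V$ of at least $3m/2$ columns, the eigenvalues of $A_VA_V^T$ lie between $c|V|/n$ and $C|V|/n$.
- **(R3)** For every row set $I$ there is a set $J(I)$ of at least $n-m/\log n$ columns such that, for all $B\subseteq J(I)$,
$$\Big\|A_{I,B}^TA_{I,B}-\frac{\beta^2|I|}{n}\mathrm{Id}\Big\|\le \frac Cn\Big(\sqrt{m|B|\log n}+|B|\log n\Big).$$
- **(R4)** If $n\ge m^2$, then $\|A_BA_B^T-(\beta^2|B|/n)\mathrm{Id}\|_F\le C$ for all $B$.

All our results hold on this event, for large $n$ and for every setting of the evidence.

### 2.1 THE VARIATIONAL BOUND AND ITS ERROR

Let $H$ be the binary entropy. The inequality $g(t)\le e^{\xi t-H(\xi)}$ gives the Jaakkola–Jordan bound

$$P\le U=\min_{\xi\in[0,1]^m}e^{\xi\cdot b-\sum_iH(\xi_i)}\prod_j\cosh(a_j\cdot\xi).$$

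At the minimizer, which is interior, set $\mu_j=\tanh(a_j\cdot\xi)$ and $t=b+A\mu$. Stationarity gives $\xi_i=g(-t_i)$, so the $i$th inequality is tight at $t_i$. If $Q$ is the product distribution with means $\mu$, then

$$p(x)=U\,Q(x)\,e^{-D(x)},\qquad D(x)=\sum_iD_i(z_i),\qquad z=A(x-\mu).\tag{2}$$

Here $D_i(z)=\log g(t_i)+\xi_iz-\log g(t_i+z)$. This function vanishes with its derivative at zero, and $0<D_i''\le1/4$. Hence $0\le D\le|z|^2/8$.

By (R1), $|\mu|^2\le|A^T\xi|^2\le Cm$ and $|t|^2\le Cm$. Thus $|t_i|\le C$ on a set $I_0$ of at least $m/2$ findings, and

$$D_i(z)\ge c\min(z^2,|z|)\qquad(i\in I_0).\tag{3}$$

Likewise $1-|\mu_j|\ge c$ for at least $3n/4$ causes. Applying (R3) to single columns gives

$$\sum_{j\in J(I)}|A_{I,j}|^2(1-|\mu_j|)^2\ge cm\qquad\text{whenever }|I|\ge m/4.\tag{4}$$

**Proposition 1.** *We have $cm\le E_QD\le Cm$ and*

$$\frac{E_QD}{1+\|A\|^2}\le\log U-\log P\le E_QD.\tag{5}$$

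*Proof.* The right inequality in (5) is Jensen's. The left one is a standard application of Marton's (1996) transportation inequality. That inequality couples $x\sim Q$ with $x'\sim\pi$, for any $\pi$, so that $\sum_jE[\Pr(x_j\ne x_j'\mid x)^2]\le2\,\mathrm{KL}(\pi\|Q)$. Take $\pi=p/P$ and $y=E[x'\mid x]$. By convexity of $D$,

$$\log U-\log P=E_\pi D+\mathrm{KL}(\pi\|Q)\ge E\big[D(y)+|x-y|^2/8\big].$$

Since $D\ge0$ has Hessian at most $\|A\|^2/4$, the function $\sqrt D$ is $\|A\|/\sqrt8$-Lipschitz. Cauchy–Schwarz gives $D(x)\le(1+\|A\|^2)(D(y)+|x-y|^2/8)$, proving (5).

Next, $E_QD\le\|A\|_F^2/8\le Cm$. By (4), $\sum_{i\in I_0}E_Qz_i^2\ge cm$, while $E_Qz_i^4\le C$ by Hoeffding's inequality. Combine (3) with $\min(z^2,|z|)\ge z^2/T-z^4/T^3$, for a large constant $T$, to get $E_QD\ge cm$. ∎

### 2.2 TRACTABLE MAJORANTS

A function $F\ge0$ has *tree rank* at most $r$ if its variables can be placed at the leaves of a binary tree with the following property. For the set $B$ of leaves below any node, the matrix $F(x_B,x_{B^c})$ has rank at most $r$. Fixing or summing out variables does not increase tree rank. Examples include sums of $r$ factorized functions, even with negative coefficients, junction trees with cliques of at most $\log_2r$ variables, and tree tensor networks of bond dimension $r$.

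A *circuit of size $s$* is a directed acyclic graph with at most $s$ nodes. Each node computes a nonnegative function of a set of variables called its scope, and is of one of three kinds:

- a leaf, which computes any nonnegative function of tree rank at most $s$;
- a sum node, which takes a nonnegative combination of children with equal scopes;
- a product node, which multiplies two children with disjoint scopes.

A *sum-product network* is a circuit whose leaves each involve one variable.

Bounds from Hölder's inequality fit this framework. Suppose $p\le\prod_aF_a^{w_a}$, where the $w_a$ are convex coefficients and $F_a$ has sum $Z_a$. By the arithmetic–geometric mean inequality, the bound $Z=\prod_aZ_a^{w_a}$ is the sum of the majorant $Z\sum_aw_aF_a/Z_a$.

For any $F\ge p$ define

$$\mathrm{gain}(F)=\log U-\log\sum_xF(x).$$

Let $\bar F$ be $F$ normalized to sum to one. By (2), every $x$ satisfies

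$$\mathrm{gain}(F)\le\frac{|z|^2}{8}+\log\frac{\bar F(x)}{Q(x)}.\tag{6}$$

We use two structural facts, proved in Appendix B.

**Lemma 2.** *If a distribution $F(x,y)$ has rank at most $r$, there are at most $r$ points $x^a$ such that $F(x,y)\le F(x)\sum_aF(y\mid x^a)$ everywhere.*

**Lemma 3.** *Give each variable a positive load of at most $\delta/2$, with total load $\Lambda>\delta$. Every normalized circuit of size $s$ is bounded above by a sum of at most $s^{6\Lambda/\delta}$ distributions. Each of these factorizes over its own partition of the variables into at most $6\Lambda/\delta$ blocks, each of load at most $\delta$.*

We also use three standard moment inequalities (Appendix C). Let $\lambda$ be a product distribution on signs, let $\eta=x-E_\lambda x$, and let $\lambda'$ be any distribution. If $M$ has $m$ rows and $\|M\|^2\le a$, then

$$|E_{\lambda'}M\eta|^2\le2a\,\mathrm{KL}(\lambda'\|\lambda),\tag{7}$$

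$$E_{\lambda'}\big(|M\eta|^2-2am\big)_+\le4a\big(1+\mathrm{KL}(\lambda'\|\lambda)\big).\tag{8}$$

If $W$ is symmetric with zero diagonal and $\|W\|\le1/6$, then

$$E_\lambda e^{\eta^TW\eta}\le e^{16\|W\|_F^2}.\tag{9}$$

## 3 LIMITS ON THE GAIN

By (6), it suffices to find a configuration at which $z$ is small and $\bar F$ is not much larger than $Q$. We do this by constructing a distribution under which the contributions to $z$ nearly cancel, although each block of variables, viewed alone, looks almost as it does under $Q$.

### 3.1 GENERIC CIRCUITS

**Theorem 4.** *Let $F\ge p$ be a circuit of size $s\ge3$. For every $k$ with $2\le k\le\sqrt{n/m}$,*

$$\mathrm{gain}(F)\le C(\log k)^4\Big(\frac mk+k\log s\Big).$$

*Proof.* We may assume $k=2^L$ for an integer $L$. Put $\rho=L/k\le1$. Divide the causes into consecutive batches

$$V_\ell=\{j:(1-2^{1-\ell})n<j\le(1-2^{-\ell})n\},\qquad 1\le \ell<L,$$

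and let $V_L$ contain the rest. Write $A_\ell=A_{V_\ell}$. Since $k^2\le n/m$, we have $m\le n2^{-\ell}/k$ for all $\ell\le L$. By (R2), the eigenvalues of $A_\ell A_\ell^T$ are of order $2^{-\ell}$.

Call $T\subseteq V_\ell$ *thin* if $|T|=O(n2^{-\ell}/k)$. Subsets of size $O(m)$ are thin. By (R1), a thin set satisfies $\|A_T\|^2\le C\rho2^{-\ell}$.

**A distribution that cancels its own fluctuations.** We generate the batches in order, biasing each to cancel the noise of its predecessor. Related feedback appears in the self-balancing walk of Alweiss et al. (2021). Start with $\omega_0=0$. Given the earlier batches, set

$$u_{V_\ell}=-2^{-(\ell-1)/2}A_\ell^T(A_\ell A_\ell^T)^{-1}\omega_{\ell-1}.$$

Let $v_j=u_j$ if $|u_j|\le1/4$ and $|\mu_j|\le1/2$, and let $v_j=0$ otherwise. Draw the $x_j$, $j\in V_\ell$, independently with means $\mu_j+v_j$, and put

$$\omega_\ell=2^{\ell/2}A_\ell(x-\mu-v)_{V_\ell}.$$

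Call the resulting distribution $\nu$. We regard $u$, $v$, $\omega$ and $q=v-u$ as functions of $x$. The contributions of the batches telescope:

$$z=k^{-1/2}\omega_L+Aq.\tag{10}$$

The linear map from $\omega_{\ell-1}$ to $u_{V_\ell}$ has squared norm at most $C$. Its restriction to a thin set of output coordinates has squared norm at most $C\rho$.

**Selecting one term of the circuit.** Give $j\in V_\ell$ load $2^\ell/n$. Each load is at most $1/(2k)$, and the total is between $2$ and $3L$. Lemma 3 with $\delta=1/k$ gives $\bar F\le\sum_{a\le K}R_a$, with $\log K\le CLk\log s$. Each $R_a$ has at most $CLk$ blocks, and each block meets each batch in a thin set.

Some term $R$ is the largest of the $R_a(x)$ with $\nu$-probability at least $1/K$. Let $\nu'$ be $\nu$ conditioned on this event, and let $E'$ denote expectation under $\nu'$. Then $\Delta=\mathrm{KL}(\nu'\|\nu)\le\log K$. Averaging (6) and using Gibbs' inequality on the blocks $B$ of $R$ gives

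$$\mathrm{gain}(F)\le\tfrac18E'|z|^2+\log K+\sum_B\mathrm{KL}(\nu'_B\|Q_B).\tag{11}$$

Write $\Delta=\sum_\ell\Delta_\ell$ by the chain rule over batches, with $\Delta_0=0$.

**The size of $z$.** Applying (8) conditionally on the earlier batches gives, for a constant $C_0$,

$$E'(|\omega_\ell|^2-C_0m)_+\le C(1+\Delta_\ell),\qquad E'|\omega_\ell|^2\le C(m+\Delta_\ell).\tag{12}$$

The vector $q_{V_\ell}$ equals $-u$ on a set of at most $16|u_{V_\ell}|^2+4|\mu|^2$ coordinates and vanishes elsewhere. If $|\omega_{\ell-1}|^2\le2C_0m$, this set is thin and $|q_{V_\ell}|^2\le C\rho m$. Otherwise $|q_{V_\ell}|^2\le C(|\omega_{\ell-1}|^2-C_0m)_+$. With (10) and (12), this yields

$$E'|q|^2+E'|z|^2\le C(L\rho m+L+\Delta).\tag{13}$$

**The block marginals.** Define $f_j$ by $E'[x_j\mid x_1,\ldots,x_{j-1}]=\mu_j+v_j+f_j$. Let $\mathrm{kl}$ be the divergence between two signs with given means. Then

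$$\Delta_\ell=\sum_{j\in V_\ell}E'\,\mathrm{kl}(\mu_j+v_j+f_j\,\|\,\mu_j+v_j)\ge\frac12\sum_{j\in V_\ell}E'f_j^2,$$

by Pinsker's inequality. The chain rule also gives

$$\mathrm{KL}(\nu'_B\|Q_B)=\sum_{j\in B}E'\,\mathrm{kl}\big(E'[x_j\mid x_i:i\in B,\ i<j]\,\big\|\,\mu_j\big).$$

If $|\mu_j|>1/2$, then $v_j=0$. By convexity, all such terms from all blocks total at most $\Delta$. For the other terms we use $\mathrm{kl}(y\|\mu_j)\le\frac43(y-\mu_j)^2$ and $v_j=u_j+q_j$.

Put $B_\ell=B\cap V_\ell$. Let $\mathcal G_{B,\ell}$ consist of the variables in $B_{\ell-1}\cup B_\ell$ together with all batches before $V_{\ell-1}$. For $j\in B_\ell$, it includes every earlier variable of $B$. Conditioning on more variables can only increase the second moment of a conditional mean. Since $B_\ell$ is thin, we obtain

$$\sum_B\mathrm{KL}(\nu'_B\|Q_B)\le C(\Delta+E'|q|^2)+C\rho\sum_B\sum_{\ell\ge2}E'\big|E'[\omega_{\ell-1}\mid\mathcal G_{B,\ell}]\big|^2.\tag{14}$$

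It remains to show that one block reveals little about $\omega_{\ell-1}$. Split $\omega_{\ell-1}=\omega^{\rm in}+\omega^{\rm out}$ into the contributions of $B_{\ell-1}$ and $V_{\ell-1}\setminus B$. By (8) and thinness,

$$E'|\omega^{\rm in}|^2\le C\rho(m+\Delta_{\ell-1}).$$

For $\omega^{\rm out}$, condition on the batches before $V_{\ell-1}$. Compare the $\nu'$-law of $(x_{V_{\ell-1}},x_{B_\ell})$ with the product distribution that uses $\nu$ on $V_{\ell-1}$ and $Q$ on $B_\ell$. By the chain rule and convexity, the expected divergence $\kappa$ between them satisfies

$$\kappa\le\Delta_{\ell-1}+\sum_{j\in B_\ell}E'\,\mathrm{kl}(\mu_j+v_j+f_j\|\mu_j)\le\Delta_{\ell-1}+C\big(\Delta_\ell+E'|u_{B_\ell}|^2\big).$$

Thinness and (12) give $\kappa\le C(\rho m+\Delta_{\ell-1}+\Delta_\ell)$.

Now condition also on $x_{B_{\ell-1}\cup B_\ell}$. The reference law of $x_{V_{\ell-1}\setminus B}$ is unchanged, and by the chain rule the expected conditional divergence is at most $\kappa$. Thus (7) gives $E'|E'[\omega^{\rm out}\mid\mathcal G_{B,\ell}]|^2\le C\kappa$.

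Each summand in (14) is therefore at most $C(\rho m+\Delta_{\ell-1}+\Delta_\ell)$. The last term of (14) is at most

$$C\rho\cdot Lk\cdot(L\rho m+\Delta)=C(L^4m/k+L^2\Delta).$$

Substituting this and (13) into (11), with $\Delta\le\log K\le CLk\log s$, proves the theorem. ∎

Two consequences follow.

(i) If $m=o(n)$ and $\log s=o(m)$, let $k$ tend to infinity slowly. The gain is $o(m)$, which by Proposition 1 is a vanishing fraction of the error.

(ii) If $n\ge m^2$, take $k=\sqrt{m/\log s}$ to obtain

$$\mathrm{gain}(F)\le C\sqrt{m\log s}\,\log^4m.\tag{15}$$

When this $k$ is below $2$, (15) follows instead from $\mathrm{gain}(F)\le\log U-\log P\le Cm$.

### 3.2 MAJORANTS ON A SINGLE TREE

When the variables are always split in the same way, we can keep the block marginals exactly equal to those of $Q$.

**Theorem 5.** *If $n\ge m^3$ and $F\ge p$ has tree rank at most $r$, then $\mathrm{gain}(F)\le2\log r+C$.*

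*Proof.* Some node of the tree has between one third and two thirds of the variables below it. Apply Lemma 2 at this node, keeping the marginal on the larger side and averaging the conditionals on the smaller side. Split that marginal once more in the same way. This gives $\bar F\le r^2R_1R_2R_3$, where the $R_a$ are distributions on three blocks $B_a$ that partition the causes, and $\delta_a=|B_a|/n\in[1/6,1/2]$.

Appendix D couples $x_{B_a}\sim Q_{B_a}$ with $Z_a\sim N(0,\beta^2\delta_a\mathrm{Id})$ so that

$$E|A_{B_a}(x-\mu)_{B_a}-Z_a|^2\le C.\tag{16}$$

Three such Gaussians can be made to cancel, a case of joint mixability (Wang & Wang, 2016). Indeed, the numbers $\sqrt{\delta_a}$ satisfy the triangle inequality, so there are angles with $\sum_a\sqrt{\delta_a}e^{\mathrm i\phi_a}=0$. With independent standard Gaussian vectors $Z,Z'$, take

$$Z_a=\beta\sqrt{\delta_a}\,(Z\cos\phi_a+Z'\sin\phi_a).$$

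Draw each $x_{B_a}$ from its conditional law given $Z_a$. Since $Z_1+Z_2+Z_3=0$, (16) gives $E|z|^2\le C$. Since $x_{B_a}\sim Q_{B_a}$, we have $E\log(R_a/Q_{B_a})\le0$. Averaging (6) completes the proof. ∎

## 4 ATTAINING THE SQUARE ROOT

**Theorem 6.** *For $n^C\le s\le e^m$ there is a sum-product network $F\ge p$, with at most $s$ nodes and at most $s$ edges, such that*

$$\mathrm{gain}(F)\ge c\,\frac{\sqrt{m\log s}}{\log n}.$$

The plan is to lower the factorized majorant by a uniform factor and then repair it on the configurations where $D$ is small. On those configurations a certain quadratic form is unusually large. Its restriction to the blocks of a random partition retains a $1/k$ fraction of this excess, on average, when there are $k$ blocks. Within each block we approximate the exponential of the form by repeated random halving.

*Proof.* Fix an integer $1\le d\le cm/\log n$. We construct a tree-shaped network of size $n^{Cd}$ with gain at least $c\sqrt{md/\log n}$. Taking the largest admissible $d$ with $n^{Cd}\le s$ then proves the theorem. Put

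$$k=\Big\lceil\sqrt{m/(d\log n)}\Big\rceil,\qquad\epsilon=\epsilon_0/\log n,$$

where $\epsilon_0$ is a small constant.

**The quadratic form.** Fix a row set $I$ with $|I|\ge m/4$, and let $J=J(I)$. Let $W$ be $-A_{I,J}^TA_{I,J}$ with its diagonal set to zero. With $\tilde x=x-\mu$,

$$\tilde x_J^TW\tilde x_J=\sum_{j\in J}|A_{I,j}|^2\tilde x_j^2-|A_{I,J}\tilde x_J|^2.$$

The first term is at least $cm$ by (4). Also $|A_{I,J}\tilde x_J-z_I|^2\le4\|A\|^2m/\log n$. Hence there is a constant $c_1$ such that

$$|z_I|^2\le c_1m\quad\Longrightarrow\quad\tilde x_J^TW\tilde x_J\ge c_1m.\tag{17}$$

Set $\Gamma=c_1\epsilon m/k$, which is of order $\sqrt{md/\log n}$.

Define $\lambda_\ell=\epsilon2^\ell$ and $n_\ell=n/(k2^\ell)$. Let $L$ be the largest integer with $n_L\ge36d\log n$. Our upper bound on $d$ ensures $L\ge0$. Write $W_B$ for the principal submatrix on $B$. For $0\le\ell\le L$ and $B\subseteq J$ with $|B|\le2n_\ell$, (R3) gives

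$$\lambda_\ell^2\|W_B\|_F^2\le\frac{C\epsilon^2m\log n}{k^2}\le C\epsilon_0^2d,\qquad\lambda_\ell\|W_B\|\le C\epsilon_0\Big(\sqrt{d/n_\ell}+\frac1k\Big)\le\frac1{12}.\tag{18}$$

The first estimate uses (R3) on pairs, which bounds each entry of $W$ by $C\sqrt{m\log n}/n$. The constants $C$ in (18) do not depend on $\epsilon_0$.

**Random halving.** Write $h_B(x)=x_B^TW_Bx_B$. A sign vector $\tau\in\{\pm1\}^B$ splits $B$ into $B_+$ and $B_-$, and

$$2h_{B_+}(x)+2h_{B_-}(x)=h_B(x)+h_B(\tau x),\tag{19}$$

where $\tau x$ is the coordinatewise product. This is the duplicated-variable identity used for correlation inequalities (Ginibre, 1970). For uniform $\tau$, the distribution of the last term does not depend on $x$.

We define a random network $\Phi_{B,\ell}$ that estimates $e^{\lambda_\ell h_B}$. At level $L$ it is this function exactly, written as a table. For $\ell<L$, let $Z(\lambda)=E_\tau e^{\lambda h_B(\tau)}$ and $N=\lceil4Z(2\lambda_\ell)/Z(\lambda_\ell)^2\rceil$. Draw $N$ independent uniform splits $\tau^a$ and set

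$$\Phi_{B,\ell}=\frac1{NZ(\lambda_\ell)}\sum_{a=1}^N\Phi_{B_+^a,\ell+1}\,\Phi_{B_-^a,\ell+1},$$

using independent randomness in all recursive calls. An empty set contributes the factor one.

For each fixed $x$, the ratio $\Phi_{B,\ell}(x)e^{-\lambda_\ell h_B(x)}$ has mean one and second moment at most two. We show this by downward induction on $\ell$. By (19), the ratio is the average of $N$ independent terms, each equal to $e^{\lambda_\ell h_B(\tau^ax)}/Z(\lambda_\ell)$ times the ratios of the two children. Each term has mean one and second moment at most $4Z(2\lambda_\ell)/Z(\lambda_\ell)^2\le N$. The average therefore has variance at most one.

If $|B|\le2n_\ell$, then (9) and (18) give $Z(2\lambda_\ell)\le e^d$, while $Z(\lambda_\ell)\ge1$ by Jensen's inequality. In that case $N\le4e^d+1$.

**Detecting small $z_I$.** Assign the columns in $J$ independently and uniformly to $k$ blocks, and put

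$$Y(x)=\epsilon\sum_B\tilde x_B^TW_B\tilde x_B.$$

For each block, average $16k$ independent copies of $\Phi_{B,0}$. Multiply these averages together, and multiply by the factorized function $\exp(Y-\epsilon\sum_Bh_B)$, which can be absorbed into the leaves. Call the result $\Psi$. Given the partition, $\Psi(x)e^{-Y(x)}$ has mean one and variance at most $e^{1/16}-1$. It is therefore at least $1/2$ with probability at least $1/2$.

Replace $\Psi$ by zero if, at some level $\ell$, one of its sets has more than $2n_\ell$ elements. To bound the probability of this, imagine drawing $\lfloor4e^d+1\rfloor$ splits in advance at every node. There are at most $Cn^{6d+1}$ sets in all. A set at level $\ell$ has binomial size with mean at most $n_\ell$, so it is too large with probability at most $e^{-n_\ell/3}\le n^{-12d}$. The total probability is $O(n^{-5})$. After this replacement every table has $O(d\log n)$ variables, and $\Psi$ has size at most $n^{Cd}$.

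Averaging over the construction and applying (9) and (18) to the $k$ blocks gives, for small $\epsilon_0$,

$$E\,[E_Q\Psi]\le\exp(C\epsilon^2m\log n/k)\le e^{\Gamma/2}.\tag{20}$$

Now fix $x$ with $|z_I|^2\le c_1m$. Two columns share a block with probability $1/k$, so $EY(x)\ge\Gamma$ by (17). Also $Y\le4\epsilon n\|W\|\le n$. Hence $Y(x)\ge\Gamma-1$ with probability at least $1/(2n)$, and

$$\Pr\big(\Psi(x)\ge e^{\Gamma-2}\big)\ge\frac1{4n}-O(n^{-5})\ge\frac1{8n}.$$

Let $T_I$ be $e^{2-\Gamma}$ times the sum of $16n^2$ independent copies of $\Psi$. The probability that $T_I(x)<1$ for some such $x$ is at most $2^ne^{-2n}$. Since $m\ge\log^4n$, we have $\Gamma/\log n\to\infty$. By (20) and Markov's inequality, some realization satisfies

$$T_I(x)\ge1\ \text{ whenever }|z_I|^2\le c_1m,\qquad E_QT_I\le e^{-\Gamma/3}.\tag{21}$$

**The majorant.** Put $\gamma=c_2\Gamma$ with a small constant $c_2\le1/6$, and suppose $D(x)\le\gamma$. By (3), $\sum_{i\in I_0}\min(z_i^2,|z_i|)\le C_1\gamma$ for a constant $C_1$. Let $I$ consist of those $i\in I_0$ with $|z_i|\le c_1m/(C_1\gamma)$, a threshold that exceeds one. Then $|z_I|^2\le c_1m$, and $I$ omits at most $C\gamma^2/m$ elements of $I_0$.

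Let $\mathcal I$ be the family of all subsets of $I_0$ that omit at most this many elements. Since $\Gamma\le Cm/\log n$, its members have size at least $m/4$. For small $c_2$,

$$|\mathcal I|\le(m+1)^{C\gamma^2/m}\le\min\big(e^{\Gamma/6},\,n^{Cd}\big).$$

Define

$$F=U\,Q\,\Big(e^{-\gamma}+\sum_{I\in\mathcal I}T_I\Big).$$

The first term in parentheses dominates $e^{-D}$ where $D>\gamma$, and by (21) the second does so elsewhere. Thus $F\ge p$, and $\sum_xF(x)\le2Ue^{-\gamma}$. Absorbing $Q$ into the leaves, and adding leaves for the variables outside each $J(I)$, makes $F$ a tree-shaped sum-product network of size $n^{Cd}$. Its gain is at least $\gamma-\log2\ge c\sqrt{md/\log n}$. ∎

## 5 DISCUSSION AND FUTURE WORK

For $n\ge m^2$ and $n^C\le s\le e^m$, equation (15) and Theorem 6 determine the best gain up to polylogarithmic factors. Whenever causes far outnumber findings, the original factorized bound is optimal to leading order among all circuits of size $e^{o(m)}$.

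This limit belongs to the method of tractable majorants. Proposition 1 itself gives the upper bound $\log P\le\log U-E_QD/(1+\|A\|^2)$, whose correction involves only $\|A\|$ and $m$ one-dimensional expectations. That bound gains $\Omega(m)$ nats. Concentration inequalities can therefore achieve what circuits of subexponential size cannot.

Several questions remain. Theorem 6 applies to square networks, but Theorem 4 is informative only when $n/m$ is large, and we have not proved a corresponding limit for $m=n$. Theorem 6 is an existence result, and the logarithmic gap between it and (15) is open. Our class does not include general autoregressive majorants, such as those associated with weighted mini-buckets (Liu & Ihler, 2011), or cancellation between components on different trees. It would also be interesting to know whether a similar law holds for variational lower bounds or for noisy-OR networks.

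## A GAUSSIAN WEIGHTS

Properties (R1)–(R4) are unchanged by negating rows, so we may take $A=\beta G/\sqrt n$ with $G$ standard Gaussian. For a standard Gaussian $N\times t$ matrix $G'$, with probability at least $1-2e^{-u^2/2}$, every unit vector $y$ satisfies

$$\big|\,|G'y|-\sqrt N\,\big|\le\sqrt t+u\tag{22}$$

(Davidson & Szarek, 2001).

For (R1), take $u=2\sqrt{t\log(en/t)}$ and a union bound over $t$ and the at most $(en/t)^t$ sets of size $t$. The bound on $b$ holds because $b\sim N(0,\beta^2\mathrm{Id})$. For (R2), apply (22) to $G_V^T$ with $u=\sqrt{|V|}/10$, and take a union bound over at most $n^2$ intervals.

For (R3), fix $I$ and call a nonempty set $B$ *bad* if it violates the stated inequality. By (22), with $C$ large, this has probability at most $n^{-5|B|}$. Disjoint sets are bad independently. Score each family of disjoint bad sets by $n^{2t}$, where $t$ is the number of columns it covers. The expected total score of all such families is at most

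$$\prod_{B\ne\emptyset}(1+n^{-3|B|})\le2.$$

The probability that some family covers at least $m/\log n$ columns is thus at most $2e^{-2m}$. Take a union bound over the $2^m$ choices of $I$, and let $J(I)$ consist of the columns not covered by a maximal family.

For (R4), fix $B$ and a symmetric matrix $M$ with $\|M\|_F=1$. Let $G_j$ be the columns of $G$. By Bernstein's inequality, $\sum_{j\in B}(G_j^TMG_j-\operatorname{tr}M)\le Cn$ except with probability $e^{-3n}$. Take a union bound over the $2^n$ sets $B$ and a $1/2$-net of at most $5^{m^2}\le5^n$ matrices $M$.

## B CIRCUIT DECOMPOSITION

*Proof of Lemma 2.* Among the conditionals $F(\cdot\mid x)$ with $F(x)>0$, choose a basis of their span with the largest absolute determinant. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, every conditional has coefficients in $[-1,1]$ in this basis. The basis vectors are nonnegative, so their sum dominates every conditional. ∎

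*Proof of Lemma 3.* We iterate a version of the balanced decomposition used by Martens and Medabalimi (2014). Call a node *heavy* if its scope has load greater than $2\Lambda/3$. Expand the circuit from the root. At a heavy sum node, distribute over the children. At a heavy product node, follow the child of larger load and retain the other as a factor. Stop at a leaf or at a node that is not heavy. Grouping the paths by their endpoint $v$ gives

$$F=\sum_vF_vH_v,$$

where $F_v$ is the function at $v$ and $H_v$ depends on the remaining variables.

Each $H_v$ is a constant or a circuit of size $s$. To compute it, let every heavy node on a path to $v$ compute its coefficient of $F_v$ in this expansion. The retained children and their descendants are not heavy, and are left unchanged.

If $v$ is not heavy, its load lies in $(\Lambda/3,2\Lambda/3]$. If $v$ is a heavy leaf, its tree has a node with load in this range, and we apply Lemma 2 there. Each $F_vH_v$ has mass at most one, so normalizing it can only increase it. Thus $F$ is bounded by a sum of at most $s^2$ products. Each product has at most three factors, which are normalized circuits of size $s$ and load at most $2\Lambda/3$.

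Repeat this step on every factor whose load exceeds $\delta$. Put $N(\Lambda)=3\Lambda/\delta-1$ for $\Lambda>\delta$, and $N(\Lambda)=0$ otherwise. The loads $\Lambda_a$ of the factors satisfy $1+\sum_aN(\Lambda_a)\le N(\Lambda)$, as one checks separately when none, one, or several of them exceed $\delta$. By induction there are at most $s^{2N(\Lambda)}$ terms, each with at most $2N(\Lambda)+1$ blocks. ∎

## C MOMENT INEQUALITIES

Hoeffding's lemma gives $E_\lambda e^{y\cdot\eta}\le e^{|y|^2/2}$. We combine it with the entropy inequality

$$E_{\lambda'}\varphi\le\mathrm{KL}(\lambda'\|\lambda)+\log E_\lambda e^\varphi.$$

Taking $\varphi=y\cdot M\eta$ and optimizing over $y$ gives (7).

For a standard Gaussian vector $Z$ we have $e^{|y|^2/2}=Ee^{Z\cdot y}$. Hence, if $\|M'\|<1$,

$$E_\lambda e^{|M'\eta|^2/2}\le Ee^{|M'^TZ|^2/2}=\det(\mathrm{Id}-M'M'^T)^{-1/2}.\tag{23}$$

With $M'=M/\sqrt{2a}$, the right side is at most $2^{m/2}$. Thus $\varphi=(|M\eta|^2-2am)_+/(4a)$ has $E_\lambda e^\varphi\le2$, which gives (8).

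For (9), decoupling (Vershynin, 2018, Theorem 6.1.1) gives $Ee^{\eta^TW\eta}\le Ee^{4\eta^TW\eta'}$, where $\eta'$ is an independent copy of $\eta$. By Hoeffding's lemma and (23), this is at most

$$Ee^{8|W\eta|^2}\le\det(\mathrm{Id}-16W^2)^{-1/2}\le e^{16\|W\|_F^2}.$$

## D GAUSSIAN COUPLING

We prove (16) for any $B$ with $|B|\ge n/6$, assuming $n\ge m^3$. We follow the martingale embedding method of Eldan et al. (2020).

First couple each $x_j$ with a uniform sign $x_j^\circ$, independently over $j$, so that they differ with probability $|\mu_j|/2$. Then

$$E|A_B(x-\mu-x^\circ)_B|^2\le2\sum_j|a_j|^2|\mu_j|\le C\frac mn\sqrt{nm}\le C.$$

Realize $x_j^\circ$ as the exit point of a Brownian motion from $[-1,1]$, with exit time $\tau_j$. The function $\alpha_t=\Pr(\tau_j>t)$ decays exponentially and integrates to one. By martingale representation, there is an $m$-dimensional Brownian motion $\mathbf B$ with

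$$A_Bx_B^\circ=\int_0^\infty\Sigma_t^{1/2}\,d\mathbf B_t,\qquad\Sigma_t=\sum_{j\in B}a_ja_j^T\mathbf 1\{\tau_j>t\}.$$

Put $v=\beta^2|B|/n$ and $Z=\int_0^\infty\sqrt{v\alpha_t}\,d\mathbf B_t$, so that $Z\sim N(0,v\,\mathrm{Id})$. By Itô's isometry,

$$E|A_Bx_B^\circ-Z|^2=\int_0^\infty X_t\,dt,\qquad X_t=E\big\|\Sigma_t^{1/2}-\sqrt{v\alpha_t}\,\mathrm{Id}\big\|_F^2.$$

Apply $(\sqrt y-\sqrt a)^2\le(y-a)^2/a$ to the eigenvalues of $\Sigma_t$. Independence of the $\tau_j$ and (R4) give

$$X_t\le\frac{\alpha_t^2\|A_BA_B^T-v\,\mathrm{Id}\|_F^2+\alpha_t\sum_j|a_j|^4}{v\alpha_t}\le C\Big(\alpha_t+\frac{m^2}n\Big).$$

Using $(\sqrt y-\sqrt a)^2\le y+a$ instead gives $X_t\le Cm\alpha_t$. Together these imply $X_t\le C\alpha_t+C\sqrt{\alpha_tm^3/n}$. The integral is therefore bounded by a constant, which proves (16).
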